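# A Short Equivalence Proof for the Public Information Representation of Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A team facing an adversary can be replaced by a coordinator who sees the team's public information and prescribes an action for each private state. Carminati, Cacciamani, Ciccone and Gatti introduced this conversion. Their main theorem states that Nash equilibria of the converted game map to team-maxmin equilibria with correlation of the original game. We prove it in three short paragraphs, starting from one observation: erasing the prescriptions from a play of the converted game leaves a play of the original game. The proof does not use turn-taking, and it shows that the equilibrium gap of every strategy profile is preserved. It covers every game in which the strategy map named in the theorem exists. We verify existence when team moves are public, the intended setting of the conversion, and show that some such condition is necessary.

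## 1 Introduction

Two-player zero-sum (2p0s) games with perfect recall have efficient solution methods, so it is useful to reduce other games to them. In an *adversarial team game*, several players with a common payoff face one opponent. They may agree on a random joint plan in advance, but each must then act on her own observations. Von Stengel and Koller [9] introduced team-maxmin equilibria, and Celli and Gatti [4] studied the correlated version for sequential games, called TMECor.

Carminati et al. [1] convert such a game into a 2p0s game between a coordinator and the opponent. Their main result [1, Theorem 2] says that a map $\sigma$ from coordinator strategies to team strategies sends Nash equilibria to TMECors. This paper gives a simpler proof.

**Related works.** Earlier equivalence arguments fall into two groups.

The first group works on game trees. The proof in [1] builds a strategy map in each direction, each by a simultaneous recursion over both trees with three cases. It then derives payoff equivalence and concludes by contradiction. The conference version [2] keeps this chain of results, and Qiu et al. [7] follow a similar chain for another transformation. Equivalence theorems are also known for the team belief DAG [10] and for the belief game [3], the latter through bijections between reduced pure strategies. These two results concern different constructions and assume timeability, and we make no line-by-line comparison with their proofs.

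The second group comes from decentralized control and is the closest to our argument. Nayyar, Mahajan and Teneketzis [6, Proposition 3] give a translation in each direction for a cooperative model in discrete time. Two ideas used below are theirs: a team plan yields prescriptions by restriction, and a deterministic coordinator's past prescriptions can be recomputed from the common information. The second idea is akin to Dalkey's inflation [5]. Tang et al. [8, Lemma 1] use the same kind of equivalence to transfer equilibria in stochastic games among teams.

**Original contributions.** The contribution is a shorter route to a known theorem.

- One relation between plans replaces the two recursive constructions, so payoffs are compared only once.
- That comparison needs no recursion over the trees, because a pure profile determines a unique play.
- An identity between equilibrium gaps replaces the argument by contradiction. It also covers approximate equilibria.

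The proof invokes no external result. It needs no time index, beliefs or bijection of strategies. Its only inductive step is reading a word from left to right, which shows that $\sigma$ is well defined. This point is not checked in [1], and it can fail if team members hide actions from one another. The theorem can then fail as well (Appendix B).

## 2 Preliminaries

**Adversarial team games.** Let $\mathcal G$ be a finite extensive-form game with a team $\mathcal T$, an opponent $o$ and chance $c$, in which every player has perfect recall. A node $h$ is identified with the sequence of actions leading to it. We write $I(h)$ for its information set (infoset) and $A(I)$ for the actions available at an infoset $I$. At a leaf $z$, the team receives $u_{\mathcal T}(z)$ and the opponent receives $-u_{\mathcal T}(z)$.

**Strategies and equilibria.** A *plan* of a player selects one action at each of her infosets. A *joint plan* $\pi_{\mathcal T}$ selects one action at each infoset of each team member. A chance plan $\pi_c$ selects one action at each chance node; these actions are drawn independently with the given probabilities. Exactly one root-to-leaf path obeys a profile $(\pi_{\mathcal T},\pi_o,\pi_c)$, and we call it the *play* of that profile. Passing to reduced plans, as in [1], only merges plans that produce the same plays.

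Strategies $\mu_{\mathcal T}$ and $\mu_o$ are distributions over joint plans and opponent plans. We extend $u_{\mathcal T}$ to them by expectation, also averaging over chance. The usual equilibrium gap is

$$
\operatorname{gap}_{\mathcal G}(\mu_{\mathcal T},\mu_o)=\max_{\pi_{\mathcal T}}u_{\mathcal T}(\pi_{\mathcal T},\mu_o)-\min_{\pi_o}u_{\mathcal T}(\mu_{\mathcal T},\pi_o). \tag{1}
$$

The payoff $u_{\mathcal T}(\mu_{\mathcal T},\mu_o)$ lies between the two terms, so the gap is zero exactly when both sides best respond. Such a pair is a *TMECor*. Its first component solves $\max_{\mu_{\mathcal T}}\min_{\mu_o}u_{\mathcal T}$, the program defining a TMECor in [1]: it guarantees the payoff of the pair, and no team strategy earns more against $\mu_o$. In a 2p0s game, the same formula vanishes exactly at the *Nash equilibria*.

## 3 Games with Visibility

In an *extensive-form game with visibility* (vEFG) [1], every action is declared seen or unseen for every player. A player's *view* at $h$ is the subsequence of $h$ that she sees. Two of her nodes share an infoset exactly when her views at them agree.

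An action is *team-public* if all members see it. Let $w(h)$ be the subsequence of team-public actions in $h$. This word can be read off any member's view, so **$w$ is constant on each team infoset**. Let $\mathcal S_{\mathcal T}(h)$ be the set of team infosets whose word is $w(h)$.

**Definition 1.** A vEFG has *public team moves* if

1. every action of a team member is team-public, and
2. team actions have labels distinct from those of opponent and chance actions.

Condition 1 is adopted as a convention in [1, Appendix B] and is an explicit hypothesis of the conversion in [2, Definitions 3.6 and 4.1]. Condition 2 is part of the usual convention that different players have different actions.

The theorem in [1] also assumes *public turn-taking*, meaning that the sequence of acting players is the same for all nodes of an infoset. We will not need this assumption.

## 4 Public Team Conversion

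Algorithm 1 of [1] builds a 2p0s game $\mathcal G'=\mathrm{ConvertGame}(\mathcal G)$ between a coordinator $t$ and the opponent $o$. Starting at the root, it proceeds as follows.

- Leaves, chance nodes and opponent nodes are copied with their payoffs, probabilities and actions. The coordinator's payoff $u_t$ is the team's payoff.
- A team node $h$ becomes a coordinator node. Its actions are the *prescriptions* $\Gamma\in\prod_{I\in\mathcal S_{\mathcal T}(h)}A(I)$. After $\Gamma$, a dummy chance node plays $a=\Gamma[I(h)]$, and the construction continues from $ha$.
- The opponent sees the same actions as in $\mathcal G$ and sees no prescription. The coordinator sees the prescriptions, the actions of dummy nodes, and the team-public actions of $o$ and $c$.

Erasing the prescriptions from a non-dummy node $h'$ of $\mathcal G'$ gives a node $h$ of $\mathcal G$. We call $h'$ a *copy* of $h$. Every node has a copy, and the opponent has the same view at a node and at its copies. She therefore has the same plans in both games.

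The coordinator's view at $h'$ determines $w(h)$, and hence $\mathcal S_{\mathcal T}(h)$. A coordinator plan $\pi_t$ chooses a prescription $\pi_t(h')$ as a function of this view. We say that $\pi_t$ *reaches* $h'$ if all prescriptions on the path to $h'$ are those chosen by $\pi_t$.

**Definition 2.** A joint plan $\pi_{\mathcal T}$ *implements* a coordinator plan $\pi_t$ if

$$
\pi_{\mathcal T}[I(h)]=\pi_t(h')[I(h)] \tag{2}
$$

for every team node $h$ and every copy $h'$ of $h$ reached by $\pi_t$.

In [1], the joint plan $\sigma(\pi_t)$ is defined by making exactly the assignments (2). Thus $\sigma$ is *well defined* when these assignments never conflict, that is, when every $\pi_t$ has an implementation. In that case $\sigma(\pi_t)$ denotes any implementation of $\pi_t$, and $\sigma(\mu_t)$ is the distribution of $\sigma(\pi_t)$ for $\pi_t\sim\mu_t$.

**Theorem 1.** *Let $\mathcal G$ be an adversarial team game given as a vEFG, and let $\mathcal G'=\mathrm{ConvertGame}(\mathcal G)$.*

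*(a) If $\mathcal G$ has public team moves, then $\sigma$ is well defined.*

*(b) Whenever $\sigma$ is well defined, all strategies $\mu_t,\mu_o$ satisfy*

$$
\operatorname{gap}_{\mathcal G'}(\mu_t,\mu_o)=\operatorname{gap}_{\mathcal G}(\sigma(\mu_t),\mu_o).
$$

*In particular, $(\mu_t^*,\mu_o^*)$ is a Nash equilibrium of $\mathcal G'$ if and only if $(\sigma(\mu_t^*),\mu_o^*)$ is a TMECor of $\mathcal G$.*

Appendix A contains the proof. Part (b) includes [1, Theorem 2], since it assumes only that the map appearing in that statement exists. Part (a) establishes existence in the setting for which the conversion is intended.

## 5 Conclusions

The conversion is correct because the payoff matrices of $\mathcal G$ and $\mathcal G'$ have the same rows, up to repetition. This is why exact and approximate equilibria transfer alike. The proof uses nothing about the opponent except that she has the same plans in both games. It therefore also applies when the opponent is a second team playing joint plans.

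## References

[1] L. Carminati, F. Cacciamani, M. Ciccone, N. Gatti. Public information representation for adversarial team games. arXiv:2201.10377, 2022.

[2] L. Carminati, F. Cacciamani, M. Ciccone, N. Gatti. A marriage between adversarial team games and 2-player games: Enabling abstractions, no-regret learning, and subgame solving. *ICML*, PMLR 162:2638–2657, 2022.

[3] L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti, T. Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.

[4] A. Celli, N. Gatti. Computational results for extensive-form adversarial team games. *AAAI*, 2018.

[5] N. Dalkey. Equivalence of information patterns and essentially determinate games. *Annals of Mathematics Studies* 28:217–243, 1953.

[6] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control* 58(7), 2013. arXiv:1209.1695.

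[7] C. Qiu, H. Fu, K. Li, W. Huang, J. Zhang, X. Wang. Enhanced equilibria-solving via private information pre-branch structure in adversarial team games. arXiv:2408.02283, 2024.

[8] D. Tang, H. Tavafoghi, V. Subramanian, A. Nayyar, D. Teneketzis. Dynamic games among teams with delayed intra-team information sharing. arXiv:2102.11920, 2021.

[9] B. von Stengel, D. Koller. Team-maxmin equilibria. *Games and Economic Behavior* 21:309–321, 1997.

[10] B. H. Zhang, G. Farina, T. Sandholm. Team belief DAG: Generalizing the sequence form to team games for fast computation of correlated team max-min equilibria via regret minimization. *ICML*, PMLR 202:40996–41018, 2023.

## A Proofs

**Lemma 2.** *If $\pi_{\mathcal T}$ implements $\pi_t$, then $u_{\mathcal T}(\pi_{\mathcal T},\pi_o)=u_t(\pi_t,\pi_o)$ for every $\pi_o$.*

*Proof.* Draw $\pi_c$ in $\mathcal G$ and use its action at each chance node for all copies of that node. This simulates chance correctly in $\mathcal G'$, since a play meets at most one copy of any node. Now erase the prescriptions from the play of $(\pi_t,\pi_o,\pi_c)$. What remains is a root-to-leaf path of $\mathcal G$ with the same payoff. It obeys $\pi_o$, $\pi_c$ and, by (2), $\pi_{\mathcal T}$, so it is the play of $(\pi_{\mathcal T},\pi_o,\pi_c)$. Averaging over $\pi_c$ gives the claim. ∎

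**Theorem 1 (restated).** *(a) With public team moves, $\sigma$ is well defined. (b) Whenever $\sigma$ is well defined, $\operatorname{gap}_{\mathcal G'}(\mu_t,\mu_o)=\operatorname{gap}_{\mathcal G}(\sigma(\mu_t),\mu_o)$.*

*Proof.* (a) Fix $\pi_t$, and suppose it reaches a copy $h'$ of a team node $h$. By Definition 1, the coordinator's view at $h'$ is the word $w(h)$ with one prescription inserted before each letter that is a team action. Each inserted prescription is the value of $\pi_t$ on the part of the view to its left. Reading from left to right, $w(h)$ therefore determines the whole view, and with it $\pi_t(h')$. Since $w(h)$ depends only on $I(h)$, so does the right side of (2). Hence the assignments do not conflict.

(b) Compare the two terms of (1) in the two games. The minima agree, because Lemma 2 and linearity give $u_t(\mu_t,\pi_o)=u_{\mathcal T}(\sigma(\mu_t),\pi_o)$ for every $\pi_o$. For the maxima, every coordinator plan $\pi_t$ is implemented by a joint plan, namely $\sigma(\pi_t)$. Conversely, every joint plan $\pi_{\mathcal T}$ implements a coordinator plan, namely the one that always prescribes the restriction of $\pi_{\mathcal T}$ to $\mathcal S_{\mathcal T}(h)$. By Lemma 2, the two maxima range over the same set of numbers. ∎

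## B Information Structure and the Scope of the Theorem

This appendix is not used in the proof. It shows that the existence of $\sigma$ is a real requirement, which public turn-taking alone does not ensure.

**A hidden team action.** Consider the standard signalling game (compare [10, Figure 1]) with the signal hidden. Chance draws a fair bit, seen only by member 1. She plays $a_0$ or $a_1$, which only she sees. Member 2 then guesses the bit or passes. A correct guess pays $1$, a wrong guess pays $0$, and passing pays $2/3$. The opponent never moves. This game is public turn-taking.

Member 2 has a single infoset, so guessing earns $1/2$ and every TMECor passes. In $\mathcal G'$, the coordinator can prescribe $a_i$ for bit $i$, see the executed action, and prescribe the correct guess. Every Nash equilibrium therefore earns $1$ and never passes. Whichever of the conflicting assignments (2) is kept, the resulting team strategy guesses and is not a TMECor. Revealing team actions to teammates can thus change the value, so the convention in [1, Appendix B] must be read as a hypothesis on the game.

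**A shared label.** Let chance, member 1 and chance move in this order, producing the histories $xxy$ and $yxx$ with equal probability. Member 2 then guesses the first action or passes, with the payoffs above. Both members see every action except $y$, which neither sees. The game is public turn-taking and satisfies condition 1 of Definition 1, but not condition 2.

Member 2 sees $xx$ in both cases, so the TMECor value is $2/3$. The coordinator's two views have the distinct forms $x\Gamma x$ and $\Gamma' xx$, so $\mathcal G'$ has value $1$.

More generally, whenever $\sigma$ fails to exist, the conversion is incorrect for some payoffs.

**Proposition 3.** *Suppose that all chance actions have positive probability and that $\sigma$ is not well defined. Then there are payoffs in $\{0,1\}$ on the same tree for which $\mathcal G'$ has value $1$ and $\mathcal G$ has TMECor value less than $1$.*

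*Proof.* Take a plan $\pi_t$ with no implementation. Let $R$ be the set of nodes of $\mathcal G$ that have a copy reached by $\pi_t$. This set is closed under prefixes. Since $\pi_t$ is deterministic, each node of $R$ has exactly one reached copy. Each team node of $R$ therefore has exactly one child in $R$, given by the right side of (2). Pay $1$ at the leaves in $R$ and $0$ at all other leaves. Then $\pi_t$ guarantees $1$ in $\mathcal G'$.

Suppose that a team strategy guarantees $1$ in $\mathcal G$, and take $\pi_{\mathcal T}$ in its support. Every leaf consistent with $\pi_{\mathcal T}$ has positive probability against some opponent plan, so it lies in $R$. Hence every node consistent with $\pi_{\mathcal T}$ lies in $R$.

Choose a violation of (2) with $h$ of minimum depth. By minimality, $h$ is consistent with $\pi_{\mathcal T}$, and so is the child of $h$ selected by $\pi_{\mathcal T}$. Because (2) fails at $h$, that child is outside $R$, a contradiction. So no team strategy guarantees $1$. The maxmin value is attained in a finite game, and is therefore less than $1$. ∎
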